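\documentclass{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\XX}{\mathcal{X}}
\newcommand{\oline}{\overline}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}
\title{The Stability Exponent of Laplacian Pyramids Extension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the worst-case stability of the Laplacian pyramids extension algorithm on finite subsets of $\R^p$. For bandwidths $\sigma_0/\mu^\ell$ and points separated by $\delta$, Leeb bounded the norm of the extension operator by a multiple of $(\sigma_0/\delta)^{\log_\mu 2}$. We show that this exponent is never optimal, and that for the Gaussian kernel the optimal exponent is $\min\{\log_\mu 2,\,p/\mu^2\}$ up to universal constant factors, for all $p\ge1$ and $\mu>1$. We also prove dimension-free bounds in terms of the sample size, and convergence for all nonincreasing bandwidth sequences when the kernel is strictly positive definite.
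\end{abstract}

\section{Introduction}
\label{sec-intro}

The subject of this paper is the Laplacian pyramids (LP) algorithm, which Rabin and Coifman \cite{rabin} adapted from the image representation of Burt and Adelson \cite{burt}. LP extends a function from $n$ points of $\R^p$ to the whole space. It smooths the data with a wide kernel, smooths what is left over with a narrower kernel, and continues in this way, summing the results.

Leeb \cite{leeb} analyzed the algorithm on arbitrary point sets. He proved that it converges if the bandwidths eventually stay below a small multiple of the separation $\delta$ of the points, and that if this takes $m$ levels, the extension is at most $C2^m$ times as large as the data. For the usual bandwidths $\sigma_\ell=\sigma_0/\mu^\ell$, the amplification is therefore at most $C(\sigma_0/\delta)^{\log_\mu2}$. We know of no better bound for arbitrary point sets, and of no earlier lower bound. We improve on these results in three ways.

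First, for strictly positive definite kernels we show that LP converges for every nonincreasing sequence of bandwidths, with no smallness condition, and that $C2^m$ may be replaced by $n(m+2)$. For the Gaussian kernel with geometric bandwidths we lower the factor $n$ to $3\mu\, n^{C/\mu^2}$. These bounds do not involve the dimension.

Second, we show that the exponent $\log_\mu2$ can be strictly decreased for every $p$, every $\mu$, and every kernel in the class treated in \cite{leeb}, whether or not it is positive definite.

Third, we prove lower bounds for the Gaussian kernel that match our upper bounds up to a universal factor in the exponent. The optimal exponent of $n$ is of order $\mu^{-2}$, and the optimal exponent of $\sigma_0/\delta$ is of order
\begin{align*}
\min\{\log_\mu 2,\ p/\mu^2\},
\end{align*}
uniformly in $p\ge1$ and $\mu>1$. So in a fixed dimension the true exponent stays bounded as $\mu\to1$, where $\log_\mu2$ diverges, and it decays like $\mu^{-2}$ rather than $1/\log\mu$ as $\mu\to\infty$. It is never zero, even on the line. As $p\to\infty$ it tends to exactly $\log_\mu2$.

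The bound $2^m$ allows the residual to double at each level. Our upper bounds rest on the observation that growth of the residual must be paid for by a drop in the local number of sample points. The lower bounds use self-similar sets in which such a drop occurs at every scale.

The rest of Section \ref{sec-intro} defines the algorithm, describes related work, and fixes notation. Section \ref{sec-analysis} states the main theorem and proves the upper bounds. Section \ref{sec-lower} proves the lower bounds, and Section \ref{sec-conclusion} lists what remains open.

\subsection{The Laplacian pyramids algorithm}

Let $\XX\subset\R^p$ consist of $n\ge2$ points, with minimum distance $\delta>0$. Let $\Phi$ be a nonincreasing function on $[0,\infty)$ with $\Phi(0)=1$. We take $\Phi>0$, so that the extension is defined everywhere, and as in \cite{leeb} we assume
\begin{align}
\label{eq-decay}
\Phi(r)\le Cr^{-q}\quad\text{for some } q>p.
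\end{align}
The Gaussian kernel is $\Phi(r)=e^{-r^2}$. Given bandwidths $\sigma_0,\sigma_1,\ldots>0$, put
\begin{align*}
G_\ell(x)=\Phi(\|x\|/\sigma_\ell),\qquad
w_\ell(x)=\sum_{y\in\XX}G_\ell(x-y),\qquad
P_\ell(x,y)=\frac{G_\ell(x-y)}{w_\ell(x)},
\end{align*}
and $P_\ell g(x)=\sum_{y\in\XX}P_\ell(x,y)g(y)$. From data $\oline f:\XX\to\R$, LP computes residuals $d_\ell$ on $\XX$ and extensions $f_\ell$ on $\R^p$:
\begin{align*}
d_0=\oline f,\qquad d_{\ell+1}=d_\ell-P_\ell d_\ell,\qquad f_\ell=\sum_{k=0}^\ell P_kd_k .
\end{align*}
On $\XX$ we have $d_{\ell+1}=\oline f-f_\ell$. The bandwidths are \emph{geometric} if $\sigma_\ell=\sigma_0/\mu^\ell$ with $\mu>1$.

\subsection{Other kernel-based methods}

With a constant bandwidth, LP is $L_2$ boosting of the Nadaraya--Watson estimator. Di Marzio and Taylor \cite{marzio} and Cornillon, Hengartner and Matzner-L\o ber \cite{cornillon} showed that this iteration is well behaved for positive definite kernels, because the smoothing matrix then has its spectrum in $[0,1]$. Proposition \ref{prop-energy} starts from their observation. What it adds is a way to handle varying bandwidths, for which the matrices need not commute.

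Fern\'andez et al.\ \cite{fernandez} estimate the error of LP in a continuous setting, where the kernels act by convolution. Oslandsbotn et al.\ \cite{streamrak} study a variant based on kernel ridge regression. In multilevel quasi-interpolation the point set is refined along with the bandwidth; see Hubbert and Levesley \cite{hubbert} for grids, and Sharon, Sherbu Cohen and Wendland \cite{sharon} for quasi-uniform points. De Marchi and Schaback \cite{demarchi} bound the Lebesgue constants of single-scale kernel interpolation. In the present paper the point set is the same at all levels and is arbitrary.

\subsection{Notation}

We also write $P_\ell$ for the stochastic matrix obtained by restricting the kernel to $\XX\times\XX$. Then $d_\ell=D_\ell\oline f$, where $D_0=I$ and
\begin{align*}
D_\ell=(I-P_{\ell-1})\cdots(I-P_0),
\end{align*}
as in \cite[Proposition 2.1]{leeb}. The \emph{stability constant} of LP is
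\begin{align*}
\Lambda=\sup\{|f_\ell(x)|:\ \ell\ge0,\ x\in\R^p,\ \|\oline f\|_\infty\le1\}.
\end{align*}
For geometric bandwidths and a given kernel, the \emph{stability exponent} $t(p,\mu)$ is the infimum of the $t\ge0$ for which some constant $C$ satisfies $\Lambda\le C(\sigma_0/\delta)^t$ for all finite $\XX\subset\R^p$ and all $\sigma_0\ge\delta$. Corollary 2.6 of \cite{leeb} gives $t(p,\mu)\le\log_\mu2$.

Let $m\le\infty$ be the first index such that $\|I-P_k\|_\infty\le1/2$ for all $k\ge m$. By \cite[Proposition 2.4]{leeb}, this inequality holds whenever $\sigma_k<c\delta$, where $c>0$ depends only on $p$ and $\Phi$. For geometric bandwidths with $\sigma_0\ge\delta$ we thus have $m\le\log_\mu(\sigma_0/\delta)+C(p,\Phi,\mu)$. Since $|f_\ell|\le\sum_k\|d_k\|_\infty$,
\begin{align}
\label{eq-reduce}
\sup_\ell\|D_\ell\|_\infty-1\ \le\ \Lambda\ \le\ (m+2)\sup_{\ell\le m}\|D_\ell\|_\infty .
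\end{align}
We also use the volume bound that a ball of radius $r$ contains at most $(1+2r/\delta)^p$ points of $\XX$.

\section{Analysis of LP: convergence and upper bounds}
\label{sec-analysis}

The following theorem is our main result.

\begin{thm}
\label{thm-main}
There are universal constants $c_0,C_0>0$ with the following property. Let LP use the Gaussian kernel and geometric bandwidths with any ratio $\mu>1$, and set $\gamma(\mu)=\min\{1,C_0/\mu^2\}$.
\begin{enumerate}
\item[(i)] In every dimension, for every $\XX$ and every $\sigma_0$,
\begin{align*}
\sup_\ell\|D_\ell\|_\infty\le3\mu\,n^{\gamma(\mu)},\qquad \Lambda\le3\mu\,(m+2)\,n^{\gamma(\mu)}.
\end{align*}
There are sets $\XX\subset\R$ with $n$ arbitrarily large for which $\sup_\ell\|D_\ell\|_\infty\ge n^{c_0/\mu^2}$.
\item[(ii)] For every $p\ge1$,
\begin{align*}
c_0\min\{\log_\mu2,\ p/\mu^2\}\ \le\ t(p,\mu)\ \le\ \min\{\log_\mu2,\ p,\ C_0\,p/\mu^2\}.
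\end{align*}
\item[(iii)] We have $t(p,\mu)<\log_\mu2$ for every $p$, and $t(p,\mu)\to\log_\mu2$ as $p\to\infty$.
\end{enumerate}
\end{thm}

This section proves the upper bounds, two of them for more general kernels. The lower bounds and the limit in (iii) are proved in Section \ref{sec-lower}.

\subsection{Convergence of LP}

We call $\Phi$ \emph{strictly positive definite} if the matrix $(\Phi(\|x-y\|))_{x,y}$ is positive definite on every finite subset of $\R^p$. The Gaussian has this property. The next result uses \eqref{eq-decay} only through $\Phi(r)\to0$.

\begin{prop}
\label{prop-energy}
Let $\Phi$ be continuous and strictly positive definite, and let $\sigma_0\ge\sigma_1\ge\cdots$. There is $\lambda\in(0,1]$, depending only on $\XX$, $\Phi$ and $\sigma_0$, such that
\begin{align*}
\|D_\ell\|_\infty\le n(1-\lambda/n)^\ell,\qquad \|D_\ell\|_2\le\max_{x\in\XX}w_0(x)^{1/2}.
\end{align*}
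Hence $f_\ell$ converges uniformly on $\R^p$, at a geometric rate, to an interpolant of $\oline f$, and $\Lambda\le n(m+2)$.
\end{prop}

\begin{proof}
The matrix $K_\sigma=(\Phi(\|x-y\|/\sigma))_{x,y\in\XX}$ is positive definite, is continuous in $\sigma$, and tends to $I$ as $\sigma\to0$. So $K_\sigma\succeq\lambda I$ for some $\lambda\in(0,1]$ and all $\sigma\le\sigma_0$.

Let $\|v\|_{(\ell)}^2=\sum_{x\in\XX}w_\ell(x)v(x)^2$. In the associated inner product $P_\ell$ is self-adjoint, with quadratic form $v^TK_{\sigma_\ell}v$. Since $P_\ell$ is stochastic and $1\le w_\ell\le n$ on $\XX$, its spectrum lies in $[\lambda/n,1]$. Also $w_{\ell+1}\le w_\ell$, because $\Phi$ and the bandwidths are nonincreasing. Therefore
\begin{align*}
\|d_{\ell+1}\|_{(\ell+1)}\le\|d_{\ell+1}\|_{(\ell)}\le(1-\lambda/n)\|d_\ell\|_{(\ell)} .
\end{align*}
Both estimates follow, since $\|d_\ell\|_\infty\le\|d_\ell\|_2\le\|d_\ell\|_{(\ell)}$ and $\|\oline f\|_{(0)}\le\max_\XX w_0^{1/2}\|\oline f\|_2\le n\|\oline f\|_\infty$. The last sentence follows from $|P_\ell d_\ell|\le\|d_\ell\|_\infty$ and \eqref{eq-reduce}.
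\end{proof}

\subsection{Stability of LP with the Gaussian kernel}

In this subsection the kernel is Gaussian and the bandwidths are geometric. We count the points visible at the first level by
\begin{align*}
N=\max_{x\in\XX}\sum_{y\in\XX}e^{-\|x-y\|^2/(2\sigma_0^2)}.
\end{align*}
Clearly $N\le n$. If $\sigma_0\ge\delta$, summing the volume bound over annuli of width $\sigma_0$ gives $N\le C_p(\sigma_0/\delta)^p$.

\begin{prop}
\label{prop-gauss}
If $\mu\ge600$, then $\|D_\ell\|_\infty\le3\mu N^{3500/\mu^2}$ for all $\ell$.
\end{prop}

Before proving this, we deduce the upper bounds from it.

\begin{cor}
The upper bounds in parts (i) and (ii) of Theorem \ref{thm-main} hold with $C_0=600^2$.
\end{cor}

\begin{proof}
For (i), use \eqref{eq-reduce} with Proposition \ref{prop-energy} if $\mu<600$ and with Proposition \ref{prop-gauss} otherwise. For $\mu\ge600$ we also get $t(p,\mu)\le3500p/\mu^2$. It remains to show that $t(p,\mu)\le p$ for all $\mu$.

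Fix $x\in\XX$, $1\le\ell\le m$ and $\|\oline f\|_\infty\le1$. Let $r^2=2\log(\ell2^\ell N)$, and let $B$ be the ball of radius $\ell r\sigma_0$ about $x$. Since $w_k\ge1$ on $\XX$, one step of the Markov matrix $P_k$ is longer than $r\sigma_0$ with probability at most $Ne^{-r^2/2}$. Expanding $D_\ell$ into $2^\ell$ signed products of at most $\ell$ such matrices shows that the data outside $B$ contribute at most $\ell2^\ell Ne^{-r^2/2}=1$ to $|d_\ell(x)|$. By the bound on $\|D_\ell\|_2$, the data inside $B$ contribute at most $N^{1/2}(1+2\ell r\sigma_0/\delta)^{p/2}$. So $\|D_\ell\|_\infty$ is at most $C(\sigma_0/\delta)^p$ times a power of $\log(2\sigma_0/\delta)$, and \eqref{eq-reduce} applies.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop-gauss}]
Let $\|\oline f\|_\infty\le1$. We bound the residuals at one sample point, which we take to be the origin, by following their oscillation on shrinking neighborhoods of it. Put
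\begin{align*}
W(\sigma)=\sum_{y\in\XX}e^{-\|y\|^2/\sigma^2},\qquad a_k=\log\frac{W(\sqrt2\sigma_k)}{W(\sigma_k/\sqrt2)}\ge0 .
\end{align*}
The function $W$ is increasing and at least $1$, and the intervals $[\sigma_k/\sqrt2,\sqrt2\sigma_k]$ are disjoint. Hence $\sum_ka_k\le\log N$. Define
\begin{align*}
\alpha_k=a_k+\mu/100\ge6,\qquad R_k=2\sigma_k\sqrt{\alpha_k},\qquad\omega_k(y)=\max\{1,\|y\|/R_k\},
\end{align*}
and the seminorms $[g]_k=\min_{c\in\R}\max_{y\in\XX}|g(y)-c|/\omega_k(y)$.

\emph{Step 1: a moment bound.} For $z\in\R^p$, let $s=\|z\|/\sigma_k$, let $Y$ have law $P_k(z,\cdot)$, and put $V=\|Y\|^2/(4\sigma_k^2)$. From $-\|y\|^2-\|z\|^2\le2\langle y,z\rangle\le\|y\|^2/4+4\|z\|^2$ we get
\begin{align*}
\E e^V=\frac{\sum_y\exp((-\frac34\|y\|^2+2\langle y,z\rangle)/\sigma_k^2)}{\sum_y\exp((-\|y\|^2+2\langle y,z\rangle)/\sigma_k^2)}\le e^{a_k+5s^2}.
\end{align*}
By Jensen's inequality, $\E(V-\alpha_k)_+\le\E\log(1+e^{V-a_k})\le1+5s^2$. Since $\omega_k(Y)^2=1+(V-\alpha_k)_+/\alpha_k$,
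\begin{align}
\label{eq-moment}
\E\,\omega_k(Y)^2\le1+\frac{1+5s^2}{\alpha_k}\le2\max\{1,s^2\}.
\end{align}

\emph{Step 2: two bounds on $P_k$.} Let $[g]_k\le1$. After subtracting a constant, $|g|\le\omega_k$. Differentiating the kernel gives $\nabla P_kg(z)=2\sigma_k^{-2}\operatorname{Cov}(g(Y),Y)$. For $s\le1$, the Cauchy--Schwarz inequality and \eqref{eq-moment} bound the norm of this vector by $4R_k/\sigma_k^2$. For $s\ge1$, \eqref{eq-moment} gives $|P_kg(z)-P_kg(0)|\le2\sqrt2s$. In both cases $|P_kg(z)-P_kg(0)|\le4R_k\|z\|/\sigma_k^2$. As $\|z\|\le R_\ell\omega_\ell(z)$,
\begin{align}
\label{eq-smooth}
[P_kg]_\ell\le4R_kR_\ell/\sigma_k^2\le8\mu^{k-\ell}(\alpha_k+\alpha_\ell).
\end{align}
Next, $s^2\le4\mu^{-2}\alpha_{k+1}\omega_{k+1}(z)^2$, so the first inequality in \eqref{eq-moment} gives
\begin{align}
\label{eq-average}
[P_kg]_{k+1}\le\Big(1+\frac{1+20\mu^{-2}\alpha_{k+1}}{\mu/100}\Big)^{1/2}\le1+\frac{51}\mu+\frac{2a_{k+1}}{\mu^2}.
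\end{align}

\emph{Step 3: the recursion.} Let $U_\ell=\max\{\mu,[d_0]_0,\dots,[d_\ell]_\ell\}$, so that $U_0=\mu$. For $\ell\ge1$ put
\begin{align*}
b_\ell=\mu^{-2}(a_\ell+a_{\ell-1})+\sum_{j=2}^\ell\mu^{-j}a_{\ell-j},\qquad\text{so that}\qquad\sum_\ell b_\ell\le4\mu^{-2}\log N .
\end{align*}
Apply $[\cdot]_\ell$ to $d_\ell=\oline f-\sum_{k<\ell}P_kd_k$ and divide by $U_{\ell-1}$. The term $\oline f$ contributes at most $1/\mu$. By \eqref{eq-smooth}, the terms $k\le\ell-2$ together contribute at most $16b_\ell+1/\mu$. For $k=\ell-1$ we may use either \eqref{eq-smooth} or \eqref{eq-average}. Thus
\begin{align*}
\frac{[d_\ell]_\ell}{U_{\ell-1}}\le\frac2\mu+16b_\ell+\min\Big\{8\mu b_\ell+0.16,\ 1+\frac{51}\mu+2b_\ell\Big\}.
\end{align*}
If $b_\ell\le1/(16\mu)$, the right side is at most $3/\mu+0.66<1$. Otherwise it is at most $1+53/\mu+18b_\ell\le1+866b_\ell$. So $U_\ell\le e^{866b_\ell}U_{\ell-1}$ in either case, and $U_\ell\le\mu N^{3500/\mu^2}$. Finally, \eqref{eq-moment} at $z=0$ gives $|d_{\ell+1}(0)|=|d_\ell(0)-P_\ell d_\ell(0)|\le(1+\sqrt2)[d_\ell]_\ell$.
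\end{proof}

\subsection{Stability of LP with general kernels}

The next result contains the strict inequality in Theorem \ref{thm-main}(iii). Its proof uses a covering estimate familiar from kernel regression \cite{devroye}. It plays a weight function against an overlap of transition probabilities, as in the proof of Harris' theorem in \cite{hairer}.

\begin{prop}
\label{prop-strict}
For every kernel satisfying \eqref{eq-decay} and every $\mu>1$, we have $t(p,\mu)<\log_\mu2$.
\end{prop}

\begin{proof}
For $x\in\XX$, let $n_k(x)$ be the number of sample points within distance $\sigma_k$ of $x$. Partition $\R^p$ into cubes of diameter $\sigma_k$. The sum of $1/n_k$ over the sample points of one cube is at most $1$. By \eqref{eq-decay}, $\sum_yG_k(x-y)/n_k(y)$ is therefore bounded in terms of $p$ and $\Phi$. Since $w_k\ge\Phi(1)n_k$, there is $A=A(p,\Phi)\ge1$ with
\begin{align}
\label{eq-cover}
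P_k(1/n_k)\le A/w_k\qquad\text{and}\qquad P_k(1/n_k)\le A/n_k\qquad\text{on }\XX .
\end{align}

Fix an integer $b$ with $\mu^{b-2}\ge2$, and let $R>1$ and $0<\gamma<1$ be chosen below. Given $k$, put $j=k+b-1$ and $B=(I-P_j)\cdots(I-P_k)$. Fix $x\in\XX$ and let $\nu=n_j(x)$. We estimate
\begin{align*}
\Sigma=\nu^\gamma\sum_{z\in\XX}|B(x,z)|\,n_k(z)^{-\gamma}.
\end{align*}
Expand $B$ into $2^b$ signed stochastic matrices. Because $1/n_i$ is nondecreasing in $i$, \eqref{eq-cover} and Jensen's inequality show that each contributes at most $A^{b\gamma}$ to $\Sigma$.

If $w_k(x)\ge R\nu$, the term $P_k$ contributes at most $(A/R)^\gamma$, and so
\begin{align}
\label{eq-case1}
\Sigma\le A^{b\gamma}(2^b-1+R^{-\gamma}).
\end{align}

Now suppose $w_k(x)<R\nu$, and let $U$ be the set of the $\nu$ sample points within $\sigma_j$ of $x$. For $y\in U$ and any $z$ we have $G_{j-1}(y-z)\le G_k(x-z)/\Phi(1)$. This is clear if $\|x-z\|\le\sigma_k$; otherwise it follows from $\|y-z\|\ge\|x-z\|/2$ and $\sigma_{j-1}\le\sigma_k/2$. Thus $w_{j-1}(y)\le R\nu/\Phi(1)$. Also $w_j(x)\le R\nu$. It follows that for $z\in U$, both $P_j(x,z)$ and $(P_jP_{j-1})(x,z)$ are at least $\Phi(2)^3/(R^2\nu)$. These two terms have opposite signs in $B$. Since $n_k(z)\le w_k(x)/\Phi(2)\le R\nu/\Phi(2)$ on $U$, their cancellation gives
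\begin{align}
\label{eq-case2}
\Sigma\le2^bA^{b\gamma}-2\Phi(2)^4/R^3 .
\end{align}

Choose $R$ with $\log R>b2^b\log(A\mu^p)$. For small $\gamma>0$ the right sides of \eqref{eq-case1} and \eqref{eq-case2} are both less than $(2\mu^{-p\gamma})^b$: compare derivatives at $\gamma=0$ for the first, and values at $\gamma=0$ for the second. Write the larger of the two as $\theta^b$, so that $1<\theta<2\mu^{-p\gamma}$. Then
$\|n_{k+b}^\gamma d_{k+b}\|_\infty\le\theta^b\|n_k^\gamma d_k\|_\infty$ for every $k$. For $\sigma_0\ge\delta$ we have $n_0\le(3\sigma_0/\delta)^p$, and so $\|D_\ell\|_\infty\le2^b(3\sigma_0/\delta)^{p\gamma}\theta^\ell$. By \eqref{eq-reduce}, $t(p,\mu)\le p\gamma+\log_\mu\theta<\log_\mu2$.
\end{proof}

\subsection{Example: extrapolation from two points}

The factor $m$ in Theorem \ref{thm-main}(i) cannot be removed. Take the Gaussian kernel, $\XX=\{\pm\delta/2\}$ and $\oline f(\pm\delta/2)=\pm1$. Then $d_k=\oline f\prod_{j<k}(1-\tanh(\delta^2/2\sigma_j^2))$. While $\sigma_k\ge\delta$, the product is at least $c_\mu=\prod_{i\ge0}(1-\mu^{-2i}/2)>0$. As $x\to+\infty$, $f_\ell(x)$ tends to $\sum_{k\le\ell}d_k(\delta/2)$, and hence $\Lambda\ge c_\mu\log_\mu(\sigma_0/\delta)$.

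\section{Laplacian pyramids on self-similar sets: lower bounds}
\label{sec-lower}

From now on the kernel is Gaussian. We first run LP on infinite weighted sets, where self-similarity reduces it to the iteration of one operator, and then pass to finite sets of distinct points.

A \emph{cascade} in $\R^d$ consists of the following data:
\begin{itemize}
\item an integer $J\ge1$ and a map $\Gamma=\mu^{-J}O$, with $O$ orthogonal;
\item a finite nonempty set $Y\subset\R^d\setminus\{0\}$ whose images $\Gamma^jY$, $j\in\Z$, are disjoint; we call $\Gamma^jY$ \emph{generation} $j$, and the points of $Z=\bigcup_j\Gamma^jY$ \emph{atoms};
\item a function $h:Z\to\R$ with $h(\Gamma z)=h(z)-\kappa_0$ for some $\kappa_0>0$, and a number $\beta>0$.
\end{itemize}
Its \emph{cost} is $\kappa=\beta\kappa_0$. For $z,y\in Z$ and $\ell\in\Z$ put
\begin{align*}
H_\ell(z,y)=h(y)-\mu^{2\ell}\|z-y\|^2,\qquad Q_\ell(z,y)=\frac{e^{\beta H_\ell(z,y)}}{\sum_{y'\in Z}e^{\beta H_\ell(z,y')}} .
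\end{align*}
This is the LP kernel with $\sigma_0=\beta^{-1/2}$ when the atom $y$ has multiplicity $e^{\beta h(y)}$. Let $Sg=g\circ\Gamma$. Since $Q_\ell S=SQ_{\ell+J}$, the operator $T=S(I-Q_{J-1})\cdots(I-Q_0)$ on $\ell^\infty(Z)$ satisfies
\begin{align}
\label{eq-power}
T^L=S^L(I-Q_{JL-1})\cdots(I-Q_0).
\end{align}
The \emph{growth rate} of the cascade is $\rho=\sup_{z\in Z}\limsup_{L\to\infty}\|T^L(z,\cdot)\|_1^{1/L}$.

We need two facts about cascades.

\begin{prop}
\label{prop-transfer}
Suppose a cascade in $\R^d$ has $\rho>1$ and $\kappa\ge J$.
\begin{enumerate}
\item[(a)] There are sets $\XX\subset\R^d$ with $n$ arbitrarily large and $\sup_\ell\|D_\ell\|_\infty\ge n^{(\log\rho)/(5\kappa)}$. For $p\ge d$, we have $t(p,\mu)\ge(\log\rho)/(3J\log\mu+5\kappa)$.
\item[(b)] For integers $k\ge1$ and $p\ge d+2k$, we have $t(p,\mu)\ge(\log\rho)/(J\log\mu+4\kappa/k)$.
\end{enumerate}
\end{prop}

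\begin{prop}
\label{prop-exist}
There is a universal constant $C$ such that the following hold for all $\mu>1$.
\begin{enumerate}
\item[(a)] There is a cascade in $\R$ with $\rho\ge1.1$, $J\le C$ and $J\le\kappa\le C\mu^2$.
\item[(b)] For each $\rho_0<2$ there is a cascade in some dimension with $\rho\ge\rho_0$, $J=1$ and $\kappa\ge1$.
\end{enumerate}
\end{prop}

\begin{proof}[Proof of the lower bounds in Theorem \ref{thm-main}]
Take the cascade of Proposition \ref{prop-exist}(a). Proposition \ref{prop-transfer}(a) gives the lower bound in (i), and the one in (ii) for $p\le2$. For $p\ge3$, Proposition \ref{prop-transfer}(b) with $k=\lfloor(p-1)/2\rfloor\ge p/4$ gives $t(p,\mu)\ge c/(\log\mu+\mu^2/p)$ with $c$ universal, which proves (ii). Applying Proposition \ref{prop-transfer}(b) to the cascades of Proposition \ref{prop-exist}(b) gives $\liminf_{p\to\infty}t(p,\mu)\ge\log_\mu\rho_0$ for all $\rho_0\in(1,2)$, which completes (iii).
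\end{proof}

Proposition \ref{prop-transfer} is proved next. Proposition \ref{prop-exist}(a) is proved in Sections \ref{sec-slow}--\ref{sec-fast}, which treat three ranges of $\mu$, and part (b) in Section \ref{sec-high}.

\subsection{From cascades to finite sets}

\begin{proof}[Proof of Proposition \ref{prop-transfer}]
Constants in this proof may depend on the cascade and on $k$, but not on $L$. Fix $1<\rho'<\rho$ and an atom $z_*$ with $\|T^L(z_*,\cdot)\|_1\ge\rho'^L$ for infinitely many $L$. Take such an $L$ large, put $\epsilon=e^{-\kappa L}$, and consider only the levels $0\le\ell<JL$. Let $Z_L$ be the union of the generations $-L,\dots,2L$. It contains $\Gamma^Lz_*$.

We claim that $Q_\ell(z,Z\setminus Z_L)=O(\epsilon)$ for $z\in Z_L$. The denominator of $Q_\ell(z,\cdot)$ is at least $c\epsilon$: use the term $y'=z$ if the generation of $z$ is at most $L$, and any $y'$ of generation $L$ otherwise. The generations beyond $2L$ have total multiplicity $O(\epsilon^2)$. The points of $Y$ are isolated in $Z$, so an atom of generation $j$ is at distance at least $c\mu^{-Jj}$ from every other atom. The generations before $-L$ therefore contribute at most $C\sum_{i>L}\exp(\kappa i-c\mu^{2Ji})=O(\epsilon^2)$ to the numerator. This proves the claim.

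For $y\in Z_L$ let $M_y=\lceil e^{3\kappa L+\beta h(y)}\rceil$. The relative rounding error is $O(\epsilon)$, and $M=\sum_yM_y$ is of order $e^{4\kappa L}$. We will construct sets $\XX$ with surjections $\pi:\XX\to Z_L$ such that
\begin{align}
\label{eq-lump}
\sum_{x'\in\pi^{-1}(y)}G_\ell(x-x')=c_{\ell,L}\,M_y\,G_\ell(\pi x-y)\,(1+O(\epsilon)),\qquad x\in\XX,\ y\in Z_L,
\end{align}
with $c_{\ell,L}>0$ independent of $x$ and $y$. Together with the claim, this gives $\|P_\ell(g\circ\pi)-(Q_\ell g)\circ\pi\|_\infty=O(\epsilon)\|g\|_\infty$ for $g\in\ell^\infty(Z)$. Replacing the factors in \eqref{eq-power} one at a time, and using $\kappa\ge J$, we obtain
\begin{align}
\label{eq-growth}
\|D_{JL}\|_\infty\ge\rho'^L-O(L2^{JL}\epsilon)\ge\rho'^L/2 .
\end{align}

(a) Replace each $y\in Z_L$ by $M_y$ equispaced points on a segment of length $\eta=\mu^{-3JL}\epsilon$ starting at $y$. The diameter of $Z_L$ is $O(\mu^{JL})$, so the exponents in $G_\ell$ change by $O(\epsilon)$, and \eqref{eq-lump} holds. Distinct atoms of $Z_L$ are at least $c\mu^{-2JL}$ apart, so $c\eta/M\le\delta\le\sigma_0$. Thus
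\begin{align*}
\log n=4\kappa L+O(1),\qquad \log(\sigma_0/\delta)\le(3J\log\mu+5\kappa)L+O(1).
\end{align*}
Both assertions follow from \eqref{eq-growth} and \eqref{eq-reduce} on taking $\rho'$ close to $\rho$.

(b) Let $B=\lceil M^{1/k}\rceil$. In $\R^{2k}$, take a product of $k$ circles of radius $\sigma_{JL}$, and on it the grid with $LB$ equispaced points per circle. This grid is a disjoint union of $B^k\ge M$ rotated copies of the grid with $L$ points per circle. Give $M_y$ of these copies to each $y\in Z_L$, using no copy twice, and call their union $E_y$. Let $\XX=\bigcup_y\{y\}\times E_y$, and let $\pi$ be the first projection.

On one circle, the Gaussian factor at angular distance $\phi$ is $e^{-u}e^{u\cos\phi}$, where $u=2\sigma_{JL}^2/\sigma_\ell^2\le2$. Any $L$ equispaced angles average trigonometric polynomials of degree less than $L$ exactly. By Taylor's theorem, they average $e^{u\cos\phi}$ with error $O(2^L/L!)=O(\epsilon)$. The true mean is at least $1$, so \eqref{eq-lump} holds. Distinct points of $\XX$ use distinct grid points, so $c\sigma_{JL}/(LB)\le\delta\le\sigma_0$. Hence $\log(\sigma_0/\delta)\le(J\log\mu+4\kappa/k)L+O(\log L)$, and we conclude as before.
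\end{proof}

\subsection{Nearly deterministic kernels}

When $\beta$ is large, $Q_\ell(z,\cdot)$ concentrates at the maximizer of $H_\ell(z,\cdot)$. Three of our four examples use this limit. Let $\tau_0,\dots,\tau_{J-1}:Z\to Z$ be maps, each of which fixes all atoms before some generation and sends the other atoms into a finite set. Let $T_\infty$ be defined like $T$, with $Q_\ell g$ replaced by $g\circ\tau_\ell$.

\begin{prop}
\label{prop-limit}
\begin{enumerate}
\item[(a)] Suppose $T_\infty$ has an eigenvalue $\lambda$ with $|\lambda|>\rho_0>1$. There is $\epsilon>0$ such that $\rho\ge\rho_0$ whenever $Q_\ell(z,\tau_\ell z)\ge1-\epsilon$ for all $z$ and $0\le\ell<J$. It depends only on $\rho_0$ and on the $\tau_\ell$, regarded as maps of the index set $Y\times\Z$.
\item[(b)] Suppose $J=1$, and $\tau=\tau_0$ fixes the atoms of negative generation and maps all others into $Y$. Let $0<|\zeta|<1$. If the map
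\begin{align}
\label{eq-char}
\phi\mapsto\phi+\sum_{k\ge1}\zeta^k\,\phi\circ\tau\circ\Gamma^k
\end{align}
is singular on $\mathbb C^Y$ modulo constants, then $1/\zeta$ is an eigenvalue of $T_\infty$.
\end{enumerate}
\end{prop}

\begin{proof}
(a) Each map $g\mapsto g-g\circ\tau_\ell$ is a coordinate projection plus an operator of finite rank. So $T_\infty$ is a contraction plus an operator of finite rank, and $\lambda$ is an isolated eigenvalue of finite algebraic multiplicity. Every operator close enough to $T_\infty$ in norm then has an eigenvalue in a prescribed neighborhood of $\lambda$ \cite[Chapter IV, \S3.5]{kato}. Since $\|T-T_\infty\|\le J2^J\epsilon$, for small $\epsilon$ we have $Tg=\lambda'g$ with $|\lambda'|\ge\rho_0$ and $g\ne0$. Evaluating $T^Lg$ at a point where $g\neq0$ gives $\rho\ge\rho_0$.

(b) The map \eqref{eq-char} preserves the constants, so it is also singular on $\mathbb C^Y$. Let $\phi\ne0$ be in its kernel. Set $g(z)=-\sum_{k\ge1}\zeta^k\phi(\tau\Gamma^kz)$ on the generations $j\ge-1$, and $g=0$ on the others. Then $g$ is bounded, $g=\phi$ on $Y$, and $g(\Gamma z)-g(\tau\Gamma z)=g(z)/\zeta$ for all $z$.
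\end{proof}

\subsection{Example: slowly decreasing bandwidths}
\label{sec-slow}

We prove Proposition \ref{prop-exist}(a) for $\mu$ close to $1$. Take $J=2$, $\Gamma=\xi=\mu^{-2}$, atoms $z_j=\xi^j/(1-\xi)$ and $h(z_j)=-j$, so that $\kappa=\beta$. We claim that there are $\mu_1\in(1,100)$ and $\beta_1\ge2$ such that $\rho\ge3$ whenever $\mu\le\mu_1$ and $\beta\ge\beta_1$. Taking $\beta=\beta_1$ then gives the required cascade for $\mu\le\mu_1$.

If the claim fails, there is a sequence of parameters with $\mu\to1$, $\beta\to\infty$ and $\rho<3$. All $o(1)$ terms refer to this sequence. We identify $z_j$ with $j$, so $Sg(j)=g(j+1)$. On a long stretch of indices, $T$ will be close to $S-2I+S^{-1}$, whose spectrum is $[-4,0]$. To exploit this we use a standard device for non-normal operators: a determinant without zeros forces traces to be small.

\emph{Step 1: the kernels.} For $\ell\in\{0,1\}$,
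\begin{align*}
H_\ell(i,j)-H_\ell(i,j+1)=1-\mu^{2\ell}\xi^j(z_j+z_{j+1}-2z_i).
\end{align*}
This exceeds $1$ for $j\ge i$. For $j=i-s$ with $s\ge1$ it decreases in $s$, and for fixed $s$ it equals $1-(2s-1)(1+o(1))/v_i$, where $v_i=\mu^{4i}$ and the $o(1)$ is uniform in $i$. Hence $Q_\ell(i,i+s)\le e^{-\beta s}$ for $s\ge1$. Moreover, for fixed $s\ge1$ and $\eta>0$, summing geometric series gives, uniformly in $i$,
\begin{align}
\label{eq-jump}
\begin{split}
Q_\ell(i,\{j>i-s\})&=o(1)\quad\text{if } v_i\ge2s-1+\eta,\\
Q_\ell(i,\{j\le i-s\})&=o(1)\quad\text{if } v_i\le2s-1-\eta.
\end{split}
\end{align}

For a matrix $B$, let $|B|_i=\sum_j|B(i,j)|2^{j-i}$ and $\|B\|=\sup_i|B|_i$. Then $|BB'|_i\le|B|_i\|B'\|$, $|SB|_i=2|B|_{i+1}$ and $\|Q_\ell\|\le1+o(1)$. Let $\Omega=\{i:1/2\le v_i\le6\}$, let $\chi$ be the coordinate projection onto $\Omega$, and let $V=(I-\chi)T$. If $v_i<1/2$, then \eqref{eq-jump} gives $|I-Q_1|_{i+1}=o(1)$, so $|T|_i=o(1)$. If $v_i>6$, it gives $|Q_\ell|_{i+1}\le1/8+o(1)$, so $|T|_i\le2(1+3/8)+o(1)$. We may therefore assume that $\|T\|\le9$ and $\|V\|\le2.8$.

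\emph{Step 2: a determinant without zeros.} Define matrices indexed by $\Omega$:
\begin{align*}
R_u=\chi TV^u\chi,\qquad R(\zeta)=\sum_{u\ge0}\zeta^{u+1}R_u,\qquad E(\zeta)=\sum_{L\ge0}\zeta^L\chi T^L\chi .
\end{align*}
Both series converge on a neighborhood of the disc $|\zeta|\le1/3$, the second because $\rho<3$ and $\Omega$ is finite. On this disc $\|R(\zeta)\|\le45$. Splitting paths at their first return to $\Omega$ gives $E=I+RE$. So $F=\det(I-R)$ has no zeros in the disc, and $|F|\le46^{|\Omega|}$ there. Write $\log F=\sum_{k\ge1}c_k\zeta^k$. By the Borel--Carath\'eodory inequality, a function analytic on $|\zeta|\le r$ that vanishes at $0$ and has real part at most $A$ has $k$th coefficient at most $2Ar^{-k}$ in modulus. Thus
\begin{align}
\label{eq-bc}
|c_k|\le2\cdot3^k\,|\Omega|\log46 .
\end{align}

\emph{Step 3: the traces.} Fix $k$ coprime to $6$. From $\log F=-\sum_{j\ge1}\tr R(\zeta)^j/j$ near $0$, we see that $-c_k$ is $\tr(R_0^k)/k$ plus a fixed finite combination of traces of products containing some $R_u$ with $u\ge1$. By cyclicity, that factor may be put first. All these products have norm bounded in terms of $k$.

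Fix $\eta>0$. Let $i\in\Omega$ have $v_i$ at distance at least $\eta$ from $\{1/2,1,3,5,6\}$, and let $s\in\{0,1,2,3\}$ be the integer nearest $v_i/2$. Every $i'$ within a fixed distance of $i$ eventually lies in $\Omega$, and by Step 1 satisfies $|Q_\ell-S^{-s}|_{i'}=o(1)$. Hence $|\chi T(I-\chi)|_i=o(1)$, and so $|R_u|_i=o(1)$ for fixed $u\ge1$. Also, $R_0^k(i,i)$ is within $o(1)$ of the constant term of $x^k(1-x^{-s})^{2k}$. That term is $-\binom{2k}k$ if $s=1$, and is zero if $s\in\{0,2,3\}$.

The numbers $\log v_i$ are equispaced, and $|\Omega|\to\infty$. So the excluded indices form a fraction $O(\eta)+o(1)$ of $\Omega$, and those with $1<v_i<3$ a fraction $\log3/\log12+o(1)$. Since $\eta$ is arbitrary,
\begin{align*}
\frac{c_k}{|\Omega|}\longrightarrow\frac{\log3}{k\log12}\binom{2k}k .
\end{align*}
For large $k$ this contradicts \eqref{eq-bc}, and the claim is proved.

\subsection{Example: intermediate ratios}
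\label{sec-medium}

Next let $\mu\in[\mu_1,100]$. Fix an integer $r\ge2$ with $\mu_1^{-2r}<\min\{1/4,\,1-1/\mu_1\}$. Let $J\ge r+2$ be large and $\Gamma=\xi=\mu^{-J}$. Define atoms $z_j$ and numbers $\lambda_j$ for $j\in\Z$ by
\begin{align*}
z_0&=1, & z_1&=1-2\mu^{-2r}, & z_{j+2}&=\xi z_j,\\
\lambda_0&=1/\mu, & \lambda_1&=\mu^{2r}(z_1-z_3)/2, & \lambda_{j+2}&=\lambda_j/\xi.
\end{align*}
Define $h$ by $h(z_0)=0$ and the $2$-periodic increments $h(z_j)-h(z_{j+1})=2\lambda_j(z_j-z_{j+1})$. Then
\begin{align}
\label{eq-threshold}
\begin{split}
H_\ell(z,z_j)-H_\ell(z,z_{j+1})&=2\mu^{2\ell}(z_j-z_{j+1})(z-\theta_{j,\ell}),\\
\theta_{j,\ell}&=(z_j+z_{j+1})/2-\lambda_j\mu^{-2\ell},
\end{split}
\end{align}
and $\theta_{j+2,\ell+J}=\xi\theta_{j,\ell}$. Explicitly,
\begin{align*}
\theta_{0,\ell}=1-\mu^{-2r}-\mu^{-2\ell-1},\qquad
\theta_{1,\ell}=\tfrac12(z_1+z_2)-\tfrac12\mu^{2(r-\ell)}(z_1-z_3).
\end{align*}
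Fix $J$ so large that, for all $\mu\in[\mu_1,100]$, the $z_j$ decrease, the $\lambda_j$ increase, and
\begin{align*}
\theta_{0,\ell}\in\begin{cases}(-\infty,0),&\ell<0,\\(z_2,z_1),&0\le\ell<r,\\(z_1,z_0),&\ell\ge r,\end{cases}
\qquad
\theta_{1,\ell}\in\begin{cases}(-\infty,0),&\ell<r,\\(z_3,z_2),&\ell=r,\\(z_2,z_1),&\ell>r.\end{cases}
\end{align*}
This is possible because $z_2,z_3\to0$ uniformly as $J\to\infty$, while $\theta_{1,r}=(z_2+z_3)/2$.

The thresholds $\theta_{j,\ell}$ decrease in $j$. So $H_\ell(z,\cdot)$ is unimodal, and its maximizer satisfies $\tau_\ell z<z_j$ exactly when $z<\theta_{j,\ell}$. As maps of indices, the $\tau_\ell$ do not depend on $\mu$, and they have the form required in Proposition \ref{prop-limit}.

For $j\in\{0,1\}$, the quantity $\mu^{2\ell}\operatorname{dist}(\theta_{j,\ell},Z)$ is positive and continuous in $\mu$. It tends to $\lambda_j$ as $\ell\to-\infty$ and to infinity as $\ell\to\infty$, uniformly in $\mu$. By self-similarity, the increments \eqref{eq-threshold} are therefore bounded away from zero for all $z\in Z$, $j$, $\ell$ and $\mu$. Hence $Q_\ell(z,\tau_\ell z)\to1$ uniformly as $\beta\to\infty$.

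Let $e_j$ be the indicator of $\{z<z_j\}$. Then $e_j\circ\tau_\ell$ is $0$ if $\theta_{j,\ell}<0$, and is $e_i$ if $\theta_{j,\ell}\in(z_{i+1},z_i)$. Apply the maps $g\mapsto g-g\circ\tau_\ell$ in turn to $e_0$. Levels $0,\dots,r-1$ produce $e_0-re_1$. Level $r$ produces $re_2-re_1$, and level $r+1$ produces $re_2$. Nothing changes after that, since $\theta_{2,\ell}<0$ for $\ell<J$. So $T_\infty e_0=rSe_2=re_0$. By Proposition \ref{prop-limit}(a), one large value of $\beta$ gives $\rho\ge1.1$ for all $\mu\in[\mu_1,100]$. As $\kappa_0$ is positive and continuous in $\mu$, we may also arrange that $J\le\kappa\le C$.

\subsection{Example: rapidly decreasing bandwidths}
\label{sec-fast}

Now let $\mu\ge100$. Take $J=1$, $\Gamma=1/\mu$, $Y=\{-2,-1,1\}$, $\kappa_0=20$, and
\begin{align*}
h(-2)=4-\mu^{-1},\qquad h(-1)=1,\qquad h(1)=1+6\mu^{-2}.
\end{align*}
We determine the maximizer $\tau z$ of $H_0(z,\cdot)$.

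Suppose $z$ has generation $i<0$, and $y\ne z$ has generation $j$. Then $|z-y|\ge\frac12\mu^{\max\{-i,-j\}}$ and $h(y)-h(z)\le3+20(i-j)$. So $H_0(z,z)-H_0(z,y)\ge1+|i-j|$, and $\tau z=z$.

Suppose $z$ has generation at least $0$. Then $z$ is within distance $1$ of $-1$ or $1$, so $\max_YH_0(z,\cdot)\ge0$. For $j\ge1$, $H_0(z,\cdot)$ is at most $4-20j\le-j$ on generation $j$, and at most $4+20j-(\mu^j-2)^2\le-j$ on generation $-j$. Thus $\tau z\in Y$. Within $Y$,
\begin{align*}
H_0(z,-1)-H_0(z,-2)=2z+\mu^{-1},\qquad H_0(z,1)-H_0(z,-1)=4z+6\mu^{-2},
\end{align*}
and both differences are at least $\mu^{-2}$ in absolute value on $Z$. Their signs show that $\tau$ maps the triple $\mu^{-k}(-2,-1,1)$ to
\begin{align*}
(-2,-2,1)\ \text{ if }k=0,1,\qquad(-1,1,1)\ \text{ if }k=2,\qquad(1,1,1)\ \text{ if }k\ge3 .
\end{align*}
This pattern does not depend on $\mu$. The margins above give $1-Q_0(z,\tau z)\le Ce^{-\beta/\mu^2}$ for $\beta\ge\mu^2$, with $C$ universal.

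In the coordinates $\phi(-1)-\phi(-2)$ and $\phi(1)-\phi(-1)$, the map \eqref{eq-char} has matrix
\begin{align*}
\begin{pmatrix}1&\zeta^2\\\zeta&1+\zeta\end{pmatrix},
\end{align*}
with determinant $1+\zeta-\zeta^3$. The three roots have product $1$, and one lies in $(1.3,1.4)$. So another has modulus less than $1.3^{-1/2}<1/1.1$. By Proposition \ref{prop-limit}, we have $\rho\ge1.1$ when $\beta$ is a large universal multiple of $\mu^2$. This completes the proof of Proposition \ref{prop-exist}(a).

\subsection{Example: high dimensions}
\label{sec-high}

Finally we prove Proposition \ref{prop-exist}(b). Fix $\mu>1$ and an integer $r\ge2$. Choose an integer $K>r$ so large that
\begin{align*}
\frac2{\mu^K-1}<\mu-1,\qquad\mu^{-K}<b:=\frac{\mu^{-r-1/2}}K .
\end{align*}
Let $e_s$ be the standard basis of $\R^K$, with indices modulo $K$, and put
\begin{align*}
y_j=\sum_{s\ge j}\mu^{-s}e_s,\qquad u_j=e_j-\frac1K\sum_{s=1}^Ke_s .
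\end{align*}
For small $\eta>0$, define atoms $z_j^\pm=(y_j,\pm\eta\mu^{-j}u_j)\in\R^{2K}$ with $h(z_j^\pm)=-\mu j\pm2\eta^2b$. This is a cascade with $J=1$, in which $O$ shifts both sets of coordinates cyclically.

We first find the generation that maximizes $H_0(z_k^\pm,\cdot)$. Let $\psi(i)=-\mu i-\|y_i-y_k\|^2$. For $i<k$,
\begin{align*}
\psi(i+1)-\psi(i)=-\mu+\mu^{-2i}+2\mu^{-i}\langle e_i,y_{i+1}-y_k\rangle=-\mu+\mu^{-2i}(1+\theta),
\end{align*}
where $0\le\theta\le2/(\mu^K-1)$. This is at least $(1-1/\mu)\mu^{-2i}$ if $i<0$, and is below a negative constant if $i\ge0$. For $i>k$ we have $\psi(k)-\psi(i)\ge\mu(i-k)+\mu^{-2k}$. With $i_*=\min\{k,0\}$, it follows that
\begin{align*}
\psi(i_*)-\psi(i)\ge c\,(|i-i_*|+\mu^{-2i}+\mu^{-2k}),\qquad i\ne i_*,
\end{align*}
for some $c>0$ independent of $i$ and $k$. For any choice of signs, $H_0(z_k^\pm,z_i^\pm)=\psi(i)+O(\eta^2(1+\mu^{-2i}+\mu^{-2k}))$. So if $\eta$ is small, both atoms of generation $i_*$ beat each atom of any other generation $i$ by at least $c|i-i_*|/2$.

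It remains to compare the two atoms of generation $i_*$. If $k<0$, the atom $z_k^\pm$ prefers itself, by a margin of at least $4\eta^2(1-1/K-b)>0$. If $k\ge0$,
\begin{align*}
H_0(z_k^\pm,z_0^+)-H_0(z_k^\pm,z_0^-)=4\eta^2\big(b\pm\mu^{-k}\langle u_k,u_0\rangle\big),
\end{align*}
where $\langle u_k,u_0\rangle$ is $1-1/K$ if $K$ divides $k$, and $-1/K$ otherwise. By the choice of $b$, these differences are bounded away from zero, and
\begin{align*}
\tau z_0^\pm=z_0^\pm,\qquad\tau z_k^\pm=z_0^\mp\quad(1\le k\le r),\qquad\tau z_k^\pm=z_0^+\quad(k>r).
\end{align*}
Thus $Q_0(z,\tau z)\to1$ uniformly as $\beta\to\infty$. Modulo constants, the map \eqref{eq-char} is multiplication by $1-\zeta-\dots-\zeta^r$. The positive root of this polynomial tends to $1/2$ as $r\to\infty$. Taking first $r$ and then $\beta$ large, Proposition \ref{prop-limit} gives $\rho\ge\rho_0$ with $\kappa\ge1$. This proves Proposition \ref{prop-exist}(b), and with it Theorem \ref{thm-main}.

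\section{Conclusion}
\label{sec-conclusion}

We have determined the stability exponent of Gaussian LP up to universal factors, in every dimension and for every bandwidth ratio. The exponent $\log_\mu2$ of \cite{leeb} can be improved in each dimension, yet it is the best exponent valid in all dimensions at once. For strictly positive definite kernels, convergence requires only that the bandwidths not increase.

We have not found the exact value of $t(p,\mu)$ for any finite $p$. The constants $c_0$ and $C_0$ are far apart, and at the common choice $\mu=2$ the improved upper bounds come from Propositions \ref{prop-energy} and \ref{prop-strict} alone. The sets in Section \ref{sec-lower} are very unevenly distributed, so our lower bounds leave room for better estimates on quasi-uniform data.

\begin{thebibliography}{99}

\bibitem{burt} P. J. Burt and E. H. Adelson. The Laplacian pyramid as a compact image code. \emph{IEEE Trans. Commun.}, 31:532--540, 1983.

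\bibitem{cornillon} P.-A. Cornillon, N. Hengartner, and E. Matzner-L\o ber. Recursive bias estimation and $L_2$ boosting. arXiv:0801.4629, 2008.

\bibitem{demarchi} S. De Marchi and R. Schaback. Stability of kernel-based interpolation. \emph{Adv. Comput. Math.}, 32:155--161, 2010.

\bibitem{devroye} L. Devroye and A. Krzy\.zak. An equivalence theorem for $L_1$ convergence of the kernel regression estimate. \emph{J. Statist. Plann. Inference}, 23:71--82, 1989.

\bibitem{marzio} M. Di Marzio and C. C. Taylor. On boosting kernel regression. \emph{J. Statist. Plann. Inference}, 138:2483--2498, 2008.

\bibitem{fernandez} \'A. Fern\'andez, N. Rabin, D. Fishelov, and J. R. Dorronsoro. Auto-adaptative Laplacian pyramids for high-dimensional data analysis. arXiv:1311.6594, 2013.

\bibitem{hairer} M. Hairer and J. C. Mattingly. Yet another look at Harris' ergodic theorem for Markov chains. In \emph{Seminar on Stochastic Analysis, Random Fields and Applications VI}, pages 109--117. Birkh\"auser, 2011.

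\bibitem{hubbert} S. Hubbert and J. Levesley. Convergence of multilevel stationary Gaussian quasi-interpolation. arXiv:1609.02457, 2016.

\bibitem{kato} T. Kato. \emph{Perturbation Theory for Linear Operators}. Springer, second edition, 1976.

\bibitem{leeb} W. Leeb. Properties of Laplacian pyramids for extension and denoising. arXiv:1909.07974, 2019.

\bibitem{streamrak} A. Oslandsbotn, \v Z. Kereta, V. Naumova, Y. Freund, and A. Cloninger. StreaMRAK a streaming multi-resolution adaptive kernel algorithm. arXiv:2108.10411, 2021.

\bibitem{rabin} N. Rabin and R. R. Coifman. Heterogeneous datasets representation and learning using diffusion maps and Laplacian pyramids. In \emph{Proc. SIAM Int. Conf. Data Mining}, pages 189--199, 2012.

\bibitem{sharon} N. Sharon, R. Sherbu Cohen, and H. Wendland. On multiscale quasi-interpolation of scattered scalar- and manifold-valued functions. arXiv:2210.14333, 2022.

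\end{thebibliography}

\end{document}
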